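# Relative-Error Constraint Sampling in the Linear Programming Approach to Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

The approximate linear program (ALP) of a Markov decision process has $K$ variables and a constraint for every state-action pair. De Farias and Van Roy (2004) bounded the additive error caused by keeping only a random sample of the constraints. Their theorem requires an optimal policy and a bounding set, and its sample size grows in proportion to the size of that set and to the effective horizon. We show that $O((K/\epsilon)\ln(2K/\epsilon\delta))$ suitably weighted samples give, with probability $1-\delta$, an error within a *factor* $1+\epsilon$ of the error of the ALP. No bounding set is needed, and the sample size does not depend on the discount factor, the costs, or the numbers of states and actions. Any policy may replace the optimal one, at a price of $2+\epsilon$ times its suboptimality. Lower bounds show that the coefficient 2 is necessary and that the sample size is optimal up to the logarithm. A simulation procedure generates suitable samples without enumerating the state space.

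*Key words:* Markov decision processes; constraint sampling; Lewis weights; Gaussian width

## 1. Introduction

Constraint sampling is a standard way to make the linear programming approach to approximate dynamic programming (Schweitzer and Seidmann 1985; de Farias and Van Roy 2003) computable. This paper strengthens its basic guarantee, Theorem 3.1 of de Farias and Van Roy (2004). We first fix the model and recall that theorem, and then describe the new results and their relation to earlier work.

**1.1. Markov decision processes.** Let $\mathcal S$ be a finite state space, let $\mathcal A_x$ be the finite action set at state $x$, and put $A=\max_x|\mathcal A_x|$. Action $a$ costs $g_a(x)\ge0$ and leads to state $y$ with probability $P_a(x,y)$. The discount factor is $\alpha\in(0,1)$. A policy $u$ has cost vector $g_u$, transition matrix $P_u$, and cost-to-go function $J_u=(I-\alpha P_u)^{-1}g_u$. An optimal policy $u^*$ attains $J^*=\min_uJ_u$ at every state.

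For $\nu\ge0$ write $\|J\|_{1,\nu}=\sum_x\nu(x)|J(x)|$. Positive parts $J^+$ are taken componentwise. Throughout, $\epsilon,\delta\in(0,1)$, and $C$ is a sufficiently large absolute constant that may differ between statements.

**1.2. The linear programming approach.** Let the columns of $\Phi$ be $K$ basis functions, and let $c$ be a probability vector of state-relevance weights. We allow $c$ to have zero entries. The ALP is

$$
\text{maximize } c^T\Phi r\quad\text{subject to}\quad(\Phi r)(x)\le g_a(x)+\alpha\sum_yP_a(x,y)(\Phi r)(y)\quad\forall x,\ a\in\mathcal A_x. \tag{1}
$$

The point $r=0$ is feasible, and every feasible point satisfies $\Phi r\le J^*$. Hence there is an optimal solution $\tilde r$, and its error satisfies

$$
\mathcal E:=\|J^*-\Phi\tilde r\|_{1,c}=c^T(J^*-\Phi\tilde r)\le\|J^*\|_{1,c}. \tag{2}
$$

**1.3. Constraint sampling.** The reduced linear program (RLP) keeps $m$ constraints of (1), drawn independently from a distribution $\psi$ on state-action pairs. It may also require $r$ to lie in a bounding set $\mathcal N$ containing $\tilde r$. We denote an optimal solution by $\hat r$.

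For a policy $u$ and a nonnegative function $V$, called a Lyapunov function, define

$$
\mu_u^T=(1-\alpha)c^T(I-\alpha P_u)^{-1},\qquad\mu_{u,V}(x)=\frac{\mu_u(x)V(x)}{\mu_u^TV},\qquad\psi_{u,V}(x,a)=\frac{\mu_{u,V}(x)}{|\mathcal A_x|}.
$$

De Farias and Van Roy (2004) proved that, for $\psi=\psi_{u^*,V}$,

$$
\|J^*-\Phi\hat r\|_{1,c}\le\mathcal E+\epsilon\|J^*\|_{1,c} \tag{3}
$$

with probability at least $1-\delta$, provided that

$$
m\ge\frac{16A\theta}{(1-\alpha)\epsilon}\Big(K\ln\frac{48A\theta}{(1-\alpha)\epsilon}+\ln\frac2\delta\Big). \tag{4}
$$

Here $\beta_V=\max_x\alpha(P_{u^*}V)(x)/V(x)$ and

$$
\theta=\frac{1+\beta_V}2\,\frac{\mu_{u^*}^TV}{c^TJ^*}\,\sup_{r\in\mathcal N}\max_x\frac{|(J^*-\Phi r)(x)|}{V(x)}.
$$

They listed the reliance on $u^*$ and the choice of $\mathcal N$ as open issues.

**1.4. Results of the analysis.** Let $\Delta_u=c^T(J_u-J^*)$ be the suboptimality of a policy $u$. There are four results.

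(i) *Sample complexity of small violation.* In a general system of linear inequalities, the mean *size* of the violation left by $m$ sampled constraints is bounded by a Gaussian width divided by $m$, up to logarithms (Theorem 2.1).

(ii) *Sample complexity of relative error.* For every policy $u$ there is an explicit reweighting of $\mu_u$, which does not involve the costs, such that

$$
m\ge C\,\frac K\epsilon\ln\frac{2K}{\epsilon\delta} \tag{5}
$$

samples ensure, with probability at least $1-\delta$ and with no bounding set, that

$$
\|J^*-\Phi\hat r\|_{1,c}\le(1+\epsilon)\,\mathcal E+(2+\epsilon)\,\Delta_u. \tag{6}
$$

This is the main result (Theorem 3.1). For $u=u^*$ it implies (3), by (2), with the whole factor $A\theta/(1-\alpha)$ removed from the sample size. It also replaces the excess error $\epsilon\|J^*\|_{1,c}$ by $\epsilon\mathcal E$, which is much smaller when the basis is good.

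(iii) *Lower bounds.* Any method that guarantees (6) must inspect $\Omega(K/\epsilon)$ costs. A nonadaptive method must inspect $\Omega((K/\epsilon)\ln(1/\delta))$, so (5) is optimal among such methods up to a constant when $\epsilon$ is small and $\delta\le\epsilon/K$. As $\epsilon\to0$, the coefficient 2 in (6) cannot be lowered with any sample size independent of the number of states (Theorems 4.1 and 4.2).

(iv) *Sampling by simulation.* Given lists of successor states and suitable access to $c$, a polynomial amount of simulation under $u$ produces $O((K/\epsilon)\ln(2K/\epsilon)\ln(2/\delta))$ constraints that give (6) up to a truncation error (Theorem 6.1). This procedure does use a bounding set. Its size affects only the simulation horizon, and only logarithmically.

**1.5. Literature review.** Earlier work falls into two groups: guarantees for reduced versions of the ALP, and sampling methods for $\ell_1$ problems.

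In the first group, the scenario bound of Campi and Garatti (2008) controls the violation probability of an optimal solution with $O((K+\ln(1/\delta))/\epsilon)$ samples. Inserted in the proof of (4), it removes the logarithm multiplying $K$ but leaves $A\theta/(1-\alpha)$. Desai et al. (2012) analyze a smoothed ALP. Their sampling guarantee is additive, has order $1/\epsilon^2$, and also uses an optimal policy and a bounding set. Mohajerin Esfahani et al. (2018) obtain bounds under Lipschitz assumptions. Lakshminarayanan et al. (2018) avoid both the optimal policy and the bounding set when the feature vectors of the selected states conically cover all the others. They note that such a cover can require every state, and their bound is in terms of a weighted maximum-norm error. We know of no earlier guarantee of a factor $1+\epsilon$ for the sampled ALP.

In the second group, the change of density that we use is due to Lewis (1978). Talagrand (1990) and Cohen and Peng (2015) developed it into a sampling method, and Lemmas 2.1 and 6.1 are versions of their estimates. The closest results are those of Chen and Dereziński (2021) and Parulekar et al. (2021). They show that about $K/\epsilon^2$ labels are necessary and sufficient for $\ell_1$ regression with relative error $\epsilon$. We borrow their idea of working with differences from an optimal solution. Their two-sided deviation bounds would give order $1/\epsilon^2$ here, and the order $1/\epsilon$ comes from Theorem 2.1.

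The proof of that theorem joins the Gaussian perturbation argument of Langford and Shawe-Taylor (2002) to the majorizing measure theorem. Audibert and Bousquet (2007) earlier combined PAC-Bayesian bounds with chaining, and Lauer (2023) applied margin theory to violation probabilities in scenario programs. Repeated thinning by Lewis weights, as in §6, was used by Bhattacharyya et al. (2026) to estimate total variation distances.

**1.6. Organization of the paper.** Section 2 treats general linear inequalities, §3 proves the main theorem, and §4 gives the lower bounds. Section 5 revisits the queueing example of de Farias and Van Roy. Section 6 presents the simulation procedure, and §7 lists open questions.

## 2. Sample complexity of small violation

Let $\mathcal Z$ be a finite set of constraint indices, and let $p\ge0$ satisfy $\sum_zp_z\le1$. A *$p$-sample* of size $m$ consists of $m$ independent draws, each of which equals $z$ with probability at least $p_z$, for every $z\in\mathcal Z$. Draws outside $\mathcal Z$ are ignored.

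The Gaussian width of a bounded nonempty set $\mathcal B\subset\mathbb R^K$ is $w(\mathcal B)=\mathbb E\sup_{v\in\mathcal B}\xi^Tv$, where $\xi$ is standard normal. We use the following form of the majorizing measure theorem (Talagrand 2014, Theorem 2.4.1). There are an absolute constant $L$ and sets $\mathcal B_n\subseteq\mathcal B$, with $1\le|\mathcal B_n|\le2^{2^n}$, such that

$$
\sum_{n\ge0}2^{n/2}\operatorname{dist}(v,\mathcal B_n)\le L\,w(\mathcal B)\qquad\forall v\in\mathcal B. \tag{7}
$$

**Theorem 2.1.** *Consider constraints $a_z^Tv\le b_z$ with $\|a_z\|_2\le1$ and $b_z\ge0$. Let $\mathcal B$ be a nonempty subset of the Euclidean ball of radius $R>0$ about the origin. With probability at least $1-\delta$, every $v\in\mathcal B$ that satisfies the constraints of a $p$-sample of size $m$ also satisfies*

$$
\sum_zp_z(a_z^Tv-b_z)^+\le\frac Cm\Big(w(\mathcal B)\sqrt{\ln2m}+R\ln\frac2\delta\Big).
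$$

**Proof.** We bound the frequency of violations larger than $\ell$ and then integrate over $\ell$. Put $\Lambda=\sqrt{2\ln2m}$. For $\ell\in(0,R]$ and $y\in\mathbb R^K$, let

$$
q_\ell(y)=\sum_zp_z\mathbf 1\{a_z^Ty-b_z>\ell\}.
$$

Let $F_\ell$ be the set of points that violate no sampled constraint by more than $\ell$. For fixed $y$, we have $\Pr(y\in F_\ell)\le e^{-mq_\ell(y)}$.

Let $\pi_\ell$ be the mixture that gives weight $2^{-n-1}/|\mathcal B_n|$ to the normal law $N(t,(\ell/\Lambda)^2I)$, for each $n\ge0$ and $t\in\mathcal B_n$. This weight is at least $4^{-2^n}$. The random variable

$$
Y_\ell=\int_{F_\ell}e^{mq_\ell(y)}\,d\pi_\ell(y)
$$

has mean at most 1. By Markov's inequality, with probability at least $1-\delta$,

$$
\frac1R\int_0^RY_\ell\,d\ell\le\frac1\delta. \tag{8}
$$

Fix a sample satisfying (8) and a point $v\in\mathcal B$ satisfying the sampled constraints. The set

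$$
S=\{\xi:|a_z^T\xi|\le\Lambda\text{ for every sampled }z\}
$$

is symmetric and has standard Gaussian measure at least $1-me^{-\Lambda^2/2}=1/2$. With $s=\ell/\Lambda$, we have $v+sS\subseteq F_\ell$. Let $t$ be a point of $\mathcal B_n$ nearest to $v$, and put $d_n=\|v-t\|_2$. Keeping only this component of $\pi_\ell$ and substituting $y=v+s\xi$ gives

$$
Y_\ell\ge\frac{4^{-2^n}}2\,\mathbb E\Big[\exp\Big(mq_\ell(v+s\xi)-\frac{d_n^2}{2s^2}-\frac{\xi^T(v-t)}s\Big)\,\Big|\,\xi\in S\Big].
$$

The conditional law of $\xi$ is symmetric. It therefore has mean zero, and each event $a_z^T\xi\ge0$ has conditional probability at least $1/2$. It follows that $\mathbb E[q_\ell(v+s\xi)\mid\xi\in S]\ge q_\ell(v)/2$. Jensen's inequality now yields, for every $n$,

$$
\frac m2q_\ell(v)\le\ln(2Y_\ell)+2^n\ln4+\frac{\Lambda^2d_n^2}{2\ell^2}. \tag{9}
$$

Put $\ell_k=\Lambda2^{-k/2}d_k$, which tends to zero. Choose the least $n$ with $\ell_n\le\ell$. The last two terms of (9) then sum to at most

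$$
2\cdot2^n\le2+2\sum_{k\ge0}2^k\mathbf 1\{\ell<\ell_k\}.
$$

No constraint is violated at $v$ by more than $R$, so $\int_0^Rq_\ell(v)\,d\ell=\sum_zp_z(a_z^Tv-b_z)^+$. Integrate (9), and use (8) with the concavity of the logarithm:

$$
\frac m2\sum_zp_z(a_z^Tv-b_z)^+\le R\ln\frac2\delta+2R+2\Lambda\sum_{k\ge0}2^{k/2}d_k.
$$

Inequality (7) finishes the proof. □

We will apply this to a weighted $\ell_1$ ball. Let $D$ be a matrix with $K$ columns and rows $D_z^T$, and let $\lambda\ge0$ be a vector of row weights. Call $z$ *relevant* if $\lambda_zD_z\ne0$. For $p$ positive on the relevant indices, define the *coherence* $\Gamma(p;\lambda,D)$ by

$$
y_z=\frac{\lambda_zD_z}{p_z},\qquad M=\sum_zp_zy_zy_z^T,\qquad\Gamma(p;\lambda,D)=\max_zy_z^TM^\dagger y_z.
$$

Here $z$ ranges over relevant indices and $M^\dagger$ is the pseudoinverse. Since $\sum_zp_zy_z^TM^\dagger y_z=\operatorname{rank}M$, the coherence is at least 1. If no index is relevant, we set it to 1, and the bounds below are trivial. The definition shows that dividing $p$ by $\kappa\ge1$ multiplies the coherence by at most $\kappa$. Changing each $p_z$ by a factor between $1/2$ and $2$ multiplies it by at most 8.

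Lewis's theorem (Lewis 1978; Cohen and Peng 2015) states that, for finitely many nonzero vectors $x_z$, there are positive weights $w_z$ with

$$
w_z^2=x_z^T\Big(\sum_jx_jx_j^T/w_j\Big)^\dagger x_z.
$$

They sum to the rank $k$ of the vectors. They can be approximated within any constant factor using a number of arithmetic operations polynomial in the size of the matrix. Take $x_z=\lambda_zD_z$, and call $p=w/k$ the *Lewis distribution* of $(\lambda,D)$. Substitution gives $y_z^TM^\dagger y_z=k$, so

$$
\Gamma(p;\lambda,D)\le K\quad\text{for the Lewis distribution.} \tag{10}
$$

For general $p$ and any $\Gamma\ge\Gamma(p;\lambda,D)$, introduce the coordinates

$$
a_z=\big((\Gamma M)^\dagger\big)^{1/2}y_z,\qquad\bar v=(\Gamma M)^{1/2}v. \tag{11}
$$

Then $\|a_z\|_2\le1$ and $p_za_z^T\bar v=\lambda_z(Dv)_z$. Moreover, $\Gamma\sum_zp_za_za_z^T$ is the orthogonal projection onto the range of $M$.

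**Lemma 2.1.** *If $\|Dv\|_{1,\lambda}\le B$, then $\|\bar v\|_2\le\Gamma B$, and for every vector $\xi$ and every $h\ge0$,*

$$
|\xi^T\bar v|\le\Gamma Bh+\Gamma^2B\sum_zp_z(|a_z^T\xi|-h)^+.
$$

**Proof.** We have $\bar v=\Gamma\sum_zp_z(a_z^T\bar v)a_z$ and $\sum_zp_z|a_z^T\bar v|\le B$. This gives the first claim, and also $|\xi^T\bar v|\le\Gamma\sum_zp_z|a_z^T\bar v|\,|a_z^T\xi|$. Bound $|a_z^T\xi|$ by $h+(|a_z^T\xi|-h)^+$, and use $|a_z^T\bar v|\le\Gamma B$ in the second resulting sum. □

**Theorem 2.2.** *Let $b\ge0$, $B>0$, and $\Gamma\ge\Gamma(p;\lambda,D)$. Take a $p$-sample of the constraints $Dv\le b$ of size*

$$
m\ge C\,\frac\Gamma\epsilon\ln\frac{2\Gamma}{\epsilon\delta}.
$$

*With probability at least $1-\delta$, every $v$ that satisfies the sampled constraints and $\|Dv\|_{1,\lambda}\le B$ has $\lambda^T(Dv-b)^+\le\epsilon B$.*

**Proof.** Irrelevant indices contribute nothing, because $b\ge0$. A relevant constraint reads $a_z^T\bar v\le\lambda_zb_z/p_z$, and its violation multiplied by $p_z$ is $\lambda_z(Dv-b)_z^+$.

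Let $\mathcal B=\{\bar v:\|Dv\|_{1,\lambda}\le B\}$. A centered normal variable $X$ of variance at most 1 has $\mathbb E(|X|-h)^+\le e^{-h^2/2}$. Lemma 2.1 with $h=\sqrt{2\ln\Gamma}$ therefore allows $R=\Gamma B$ and gives

$$
w(\mathcal B)\le\Gamma B\big(\sqrt{2\ln\Gamma}+1\big).
$$

Theorem 2.1 bounds $\lambda^T(Dv-b)^+$ by an absolute constant times $(\Gamma B/m)\ln(2m\Gamma/\delta)$. For the stated $m$, this is at most $\epsilon B$. □

## 3. Sample complexity of relative error

Theorem 2.2 concerns points in a ball. In the ALP, the objective will confine the solution to such a ball, whose radius is proportional to the error we want to match. This is why no bounding set is needed.

Fix a policy $u$ and define

$$
\lambda^T=c^T(I-\alpha P_u)^{-1},\qquad D=(I-\alpha P_u)\Phi,\qquad b=g_u-D\tilde r,\qquad W=J_u-\Phi\tilde r.
$$

With $v=r-\tilde r$, the constraint of the pair $(x,u(x))$ becomes $(Dv)(x)\le b(x)$. Feasibility of $\tilde r$ gives $b\ge0$, and hence $W=(I-\alpha P_u)^{-1}b\ge0$. We also have

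$$
\lambda^TDv=c^T\Phi v,\qquad G:=\lambda^Tb=c^TW=\mathcal E+\Delta_u. \tag{12}
$$

For a Lyapunov function $V$ that is positive on the relevant states, let $\Gamma_{u,V}=\Gamma(\mu_{u,V};\lambda,D)$. Let $V_u$ be the function for which $\mu_{u,V_u}$ is the Lewis distribution of $(\lambda,D)$. It vanishes on irrelevant states, and on relevant states it solves

$$
V_u(x)^2=D_x^T\Big(\sum_{y\text{ relevant}}\lambda(y)\frac{D_yD_y^T}{V_u(y)}\Big)^\dagger D_x.
$$

By (10), $\Gamma_{u,V_u}\le K$.

Call $r\in\mathbb R^K$ a *candidate* if it satisfies the sampled constraints and $c^T\Phi r\ge c^T\Phi\tilde r$. The candidates form a convex set containing $\tilde r$. Every optimal solution of the RLP is a candidate, for any $\mathcal N$ containing $\tilde r$.

The next lemma extends a decomposition of de Farias and Van Roy (2004) to an arbitrary policy.

**Lemma 3.1.** *Let $r=\tilde r+v$ with $c^T\Phi v\ge0$. Put $Z=(\Phi v-W)^+$ and $f=(Dv-b)^+$. Then*

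$$
\|J^*-\Phi r\|_{1,c}\le\mathcal E+2\Delta_u+2c^TZ,\qquad Z\le f+\alpha P_uZ,\qquad c^TZ\le\lambda^Tf.
$$

**Proof.** Write $\|J^*-\Phi r\|_{1,c}=c^T(J^*-\Phi r)+2c^T(\Phi r-J^*)^+$. The first term is at most $\mathcal E$. Since $Z=(\Phi r-J_u)^+$, we have $(\Phi r-J^*)^+\le Z+J_u-J^*$, which proves the first inequality. For the second, take positive parts in

$$
\Phi v-W=(Dv-b)+\alpha P_u(\Phi v-W).
$$

For the third, multiply $(I-\alpha P_u)Z\le f$ by $\lambda^T\ge0$. □

**Theorem 3.1.** *Let $u$ be any policy. Suppose that $\psi(x,u(x))\ge\mu_{u,V}(x)/\kappa$ for all $x$, where $\kappa\ge1$, and that*

$$
m\ge C\,\frac{\kappa\Gamma_{u,V}}\epsilon\ln\frac{2\kappa\Gamma_{u,V}}{\epsilon\delta}.
$$

*Then, with probability at least $1-\delta$, the RLP with $\mathcal N=\mathbb R^K$ has an optimal solution, and every candidate $r$ satisfies*

$$
\|J^*-\Phi r\|_{1,c}\le(1+\epsilon)\|J^*-\Phi\tilde r\|_{1,c}+(2+\epsilon)\Delta_u.
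$$

*In particular, if the sampled pairs are $(x,u(x))$ with $x\sim\mu_{u,V_u}$, then the sample size (5) suffices.*

**Proof.** The states $x$ for which $(x,u(x))$ is drawn form a $p$-sample with $p=\mu_{u,V}/\kappa$. The coherence of $p$ is at most $\kappa\Gamma_{u,V}$. Fix $B>3G$, and apply Theorem 2.2 with tolerance $\epsilon/6$. Suppose its conclusion holds.

Let $\tilde r+v$ be a candidate with $\|Dv\|_{1,\lambda}\le B$. By (12), $\lambda^TDv\ge0$, so

$$
\|Dv\|_{1,\lambda}\le2\lambda^T(Dv)^+\le2\lambda^Tb+2\lambda^T(Dv-b)^+\le2G+\frac{\epsilon B}3<B.
$$

Thus no candidate has $\|Dv\|_{1,\lambda}=B$. A candidate with a larger value could be moved toward $\tilde r$ to produce one with value exactly $B$. Therefore all candidates lie in the ball, and

$$
\Pr\Big(\sup_{\text{candidates}}\lambda^T(Dv-b)^+\le\frac{\epsilon B}6\Big)\ge1-\delta.
$$

The supremum does not depend on $B$. Letting $B\downarrow3G$ shows that it is at most $\epsilon G/2$ with probability at least $1-\delta$, including when $G=0$. Lemma 3.1 then bounds the error of every candidate by $\mathcal E+2\Delta_u+\epsilon G$, which is the claimed bound.

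On this event the objective is bounded above on the candidates, and hence on the feasible set of the RLP. A feasible bounded linear program has an optimal solution. □

Three points help in comparing this theorem with (3)–(4).

First, the distributions $\psi_{u,V}$ of de Farias and Van Roy are covered with $\kappa=A$. Choosing $V=V_u$ within their family therefore already removes $\theta$, $1/(1-\alpha)$, and $\mathcal N$. The factor $A$ disappears when the action $u(x)$ is used in place of a random action. The choice of $V$ matters, since other choices can have large coherence.

Second, once $u$ is fixed, $V_u$ depends only on $c$, $\alpha$, $P_u$, and $\Phi$. It uses no knowledge of $\tilde r$ or of which constraints bind.

Third, no ratio between $\mu_u$ and $\mu_{u^*}$ appears. A heuristic with nearly optimal cost suffices even if it visits quite different states. Mixing the distributions of $n$ heuristics uniformly gives the bound for the best of them, with $\kappa=n$.

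## 4. Limits on sample complexity

In this section a *method* knows $\alpha$, the transition probabilities, $\Phi$, $c$, and $u$. It inspects at most $m$ costs $g_a(x)$, possibly at random and adaptively, and returns any vector $\hat r$. It is *nonadaptive* if the inspected pairs are chosen before any cost is seen, as in Theorem 3.1. Bound (6) is homogeneous in $c$, so we leave $c$ unnormalized.

**Theorem 4.1.** *Let $\epsilon\le1/128$ and $\delta\le1/4$, and fix $K$ and $\alpha$. A method that achieves (6) with probability at least $1-\delta$ on all one-action instances with $c>0$ must have $m\ge K/(256\epsilon)$. If it is nonadaptive, it must also have*

$$
m\ge\frac K{256\epsilon}\ln\frac1{4\delta}.
$$

**Proof.** Choose a rational $\gamma\in[16\epsilon,32\epsilon]$ and an integer $n\ge4m$ such that $\gamma n$ is a positive integer. There are $K$ blocks of absorbing states, and the basis function $\phi_k$ vanishes outside block $k$. That block has $n$ ordinary states, each with weight $1/n$ and $\phi_k=1$. It also has one special state with weight $1-\gamma$, cost zero, and $\phi_k=-1$. Here $\Delta_u=0$, $J^*=g/(1-\alpha)$, and the ALP constraints are $\Phi r\le J^*$.

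In a block of *type 0*, $J^*=1$ on all ordinary states. *Type 1* is the same, except that $J^*=0$ on a uniformly random set of $\gamma n$ ordinary states. The ALP chooses $r_k=1$ for type 0 and $r_k=0$ for type 1, with error $1-\gamma$ in both cases. For general $r_k$, the respective errors are

$$
|1-r_k|+(1-\gamma)|r_k|\ge1-\gamma+\gamma|1-r_k|,\qquad(1-\gamma)|1-r_k|+|r_k|\ge1-\gamma+\gamma|r_k|. \tag{13}
$$

Call block $k$ *wrong* if it has type 0 and $\hat r_k\le1/2$, or type 1 and $\hat r_k>1/2$. A wrong block adds at least $\gamma/2$ to the error.

Choose the types independently and uniformly, and let $m_k$ count the inspections in block $k$. Couple the runs for the two types of block $k$, keeping everything else the same. If the type 0 run misses the random zero set, the two outputs agree, so one of them is wrong. Thus

$$
\Pr(k\text{ is wrong})\ge\tfrac12\big(1-\gamma\,\mathbb E[m_k\mid\text{type }0]\big)\ge\tfrac12-\gamma\,\mathbb Em_k.
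$$

If $m<K/(256\epsilon)$, the expected number of wrong blocks is at least $3K/8$. At least $K/8$ blocks are then wrong with probability at least $2/7>\delta$. On that event the excess error is at least $\gamma K/16>\epsilon\mathcal E$, a contradiction.

For a nonadaptive method, choose $k$ with $\mathbb Em_k\le m/K$. Give block $k$ a random type, and give all other blocks zero costs. Then $\mathcal E=1-\gamma$, and (6) fails whenever block $k$ is wrong. With probability at least $1/2$, $m_k\le2m/K\le n/2$. In that case the inspections miss the zero set with probability at least $(1-2\gamma)^{2m/K}\ge e^{-8\gamma m/K}$. The same coupling gives $\delta\ge\frac14e^{-8\gamma m/K}$, which proves the second bound. □

In particular, the product of $K$ and $\ln(1/\delta)$ in (5), which does not occur in (4), is unavoidable for nonadaptive methods with relative error.

**Theorem 4.2.** *Fix $m$ and $\alpha$, and let $\chi<2-3\sqrt\epsilon$. No method guarantees*

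$$
\|J^*-\Phi\hat r\|_{1,c}\le(1+\epsilon)\mathcal E+\chi\Delta_u
$$

*with probability at least $3/4$ on all instances, even when $K=1$ and $A=2$.*

**Proof.** Put $\gamma=\sqrt\epsilon$. Take a binary tree of depth $h$ with $2^h>4m+1$, in which an action selects a child. The leaves, and one additional special state, move to an absorbing state. The basis function equals $\alpha^{-t}$ at depth $t$, $-1$ at the special state, and $0$ at the absorbing state. The root has weight 1, the special state has weight $1-\gamma$, and all other states have weight zero. Fix any policy $u$.

First let every leaf cost $\alpha^{-h}$, with all other costs zero. The ALP constraints reduce to $0\le r\le1$, and we have $\mathcal E=1-\gamma$ and $\Delta_u=0$. By the first inequality of (13), the guarantee forces $\hat r\ge1-\gamma$ with probability at least $3/4$.

Some leaf other than the one that $u$ reaches from the root is inspected with probability at most $1/4$. Change its cost to zero. The method still returns $\hat r\ge1-\gamma$ with probability at least $1/2$. Now $J^*$ vanishes at the root, $\tilde r=0$, $\mathcal E=0$, and $\Delta_u=1$. The error is $(2-\gamma)|\hat r|\ge2-3\gamma>\chi$ on that event. □

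## 5. Example: Controlled queueing networks

De Farias and Van Roy (2004, §4) obtain a sample size quadratic in the number $n$ of queues. Their basis has $K=n+1$ functions, so Theorem 3.1 gives a nearly linear sample size and relative error. We show here that a nearly linear sample size also holds for their scheme with nothing changed.

**5.1. Problem formulation.** Fix $\alpha,\gamma\in(0,1)$ and $a_0>0$. In this section, $O(\cdot)$ may depend on these three numbers. The state space is $\{0,\dots,B_0\}^n$, with $B_0\ge2n\gamma/(1-\gamma)$. Write $|x|=\sum_ix_i$. The cost is $|x|/n$, and at most $a_0n$ jobs arrive in one step. The basis is $\phi(x)=(x_1,\dots,x_n,1)$.

The weights are $c(x)\propto\gamma^{|x|}$, the geometric weights for which their constraint (18) is computed. The mean $\bar x$ of one coordinate under $c$ lies between $\gamma(1-\gamma)$ and $\gamma/(1-\gamma)$.

With $c_1=a_0/(1-\alpha)^2$, their Lyapunov function is $V(x)=|x|/(n(1-\alpha))+2c_1$. Their set $\mathcal N$, which contains $\tilde r$ by their Lemma 4.2, is given by

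$$
r_{n+1}\le c_1,\qquad r_k\le\frac1{(1-\alpha)n}+\frac{c_1-r_{n+1}}{B_0}\quad(k\le n),\qquad\bar x\sum_{k\le n}r_k+r_{n+1}\ge0. \tag{14}
$$

**5.2. A nearly linear bound.** The gain comes from the small Gaussian width of $\mathcal N$.

**Theorem 5.1.** *For this $\mathcal N$ and $\psi=\psi_{u^*,V}$, a sample size $m=O\big((An/\epsilon)\ln(2An/\epsilon\delta)\big)$ suffices for (3) to hold with probability at least $1-\delta$.*

**Proof.** Since $n\bar x/B_0\le1/2$, the inequalities (14) imply

$$
-r_{n+1}\le\frac{\bar x}{1-\alpha}+\frac{c_1-r_{n+1}}2.
$$

Hence $|r_{n+1}|=O(1)$. It follows from (14) that $r_k\le O(1/n)$ for $k\le n$ and that $\sum_{k\le n}r_k\ge-O(1)$. Thus $\|r\|_1=O(1)$ on $\mathcal N$. The set $\mathcal B=\mathcal N-\tilde r$ therefore has radius $O(1)$ and width $O(\mathbb E\|\xi\|_\infty)=O(\sqrt{\ln2n})$.

Use the notation of §3 with $u=u^*$. The bound on arrivals gives

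$$
\|D_x\|_2\le2(1+|x|)+a_0n\le c_2nV(x)
$$

for some $c_2=O(1)$. Divide constraint $x$ by $c_2nV(x)$, and apply Theorem 2.1 with $p=\mu_{u^*,V}/A$. With probability at least $1-\delta$, the vector $v=\hat r-\tilde r$ satisfies

$$
\lambda^T(Dv-b)^+=O\Big(\frac{An\,\lambda^TV}m\ln\frac{2mn}\delta\Big).
$$

Finally, $\lambda^TV=(c^TJ^*+2c_1)/(1-\alpha)=O(c^TJ^*)$, because $c^TJ^*\ge\bar x$. Lemma 3.1 gives the result. □

## 6. Dealing with large state spaces

The equation for $V_u$ involves a sum over the state space. This section replaces it by a simulation. Assume that, at a given state, we can evaluate $u$, $c$, and the basis functions, and can list the at most $n_+$ successors under $u$ with their probabilities.

Assume also that we can sample from and evaluate a distribution $p_0$ with $\Gamma(p_0;c,\Phi)\le\Gamma$, where $\Gamma\ge8K$. This assumption concerns only $c$ and $\Phi$, both chosen by the user. If the support of $c$ can be listed, approximate Lewis weights give $\Gamma=8K$. We verify the assumption for the queueing example at the end of the section.

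To *thin* a nonnegative measure $\rho$, draw $x_1,\dots,x_N$ independently from a distribution $p$ with $\Gamma(p;\rho,\Phi)\le\Gamma$, and give each draw the mass $\rho(x_i)/(Np(x_i))$. The resulting measure $\nu$ satisfies $\mathbb E\nu\le\rho$, with equality on the relevant states.

**Lemma 6.1.** *Let each $\varphi_x$ be 1-Lipschitz with $\varphi_x(0)=0$. If $\eta:=\sqrt{\Gamma\ln(e\Gamma)/N}\le1$, then*

$$
\mathbb E\sup_{\|\Phi v\|_{1,\rho}\le B}\Big|\sum_x(\rho-\nu)(x)\,\varphi_x\big((\Phi v)(x)\big)\Big|\le12\eta B.
$$

**Proof.** Use the coordinates (11) for $(\rho,\Phi)$, with $a_x=0$ at irrelevant states. The quantity $(\rho(x)/p(x))\varphi_x((\Phi v)(x))$ is a 1-Lipschitz function of $a_x^T\bar v$ that vanishes at zero. Symmetrization costs a factor 2. Removing these functions from a Rademacher supremum costs another factor 2, by the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12). The left side is thus at most $4\,\mathbb E\sup_v|\xi^T\bar v|$, where $\xi=N^{-1}\sum_i\sigma_ia_{x_i}$ and the $\sigma_i$ are independent random signs.

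For fixed $z$, the variables $\sigma_ia_z^Ta_{x_i}$ are symmetric, are bounded by 1, and have variance at most $1/\Gamma$. Since $\cosh t\le1+t^2$ on $[-1,1]$,

$$
\mathbb E\,e^{\pm\eta Na_z^T\xi}\le e^{N\eta^2/\Gamma}=e\Gamma.
$$

Take $h=2\eta/\Gamma$. The inequality $t^+\le e^{\eta Nt}/(\eta N)$ gives $\mathbb E(|a_z^T\xi|-h)^+\le2/(e\Gamma\eta N)$. By Lemma 2.1,

$$
\mathbb E\sup_v|\xi^T\bar v|\le2\eta B+\frac{2\Gamma B}{e\eta N}\le3\eta B.\qquad\square
$$

One *run* of the procedure, with horizon $H\ge1$, has three steps.

1. Set $\rho_0=c$.
2. For $t=0,\dots,H-1$, thin $\rho_t$ to obtain $\nu_t$, and set $\rho_{t+1}^T=\alpha\nu_t^TP_u$. Use $p_0$ when $t=0$, and afterward use the Lewis distribution of $(\rho_t,\Phi)$, computed within a factor 2.
3. Set $\hat\lambda=\sum_{t<H}\nu_t$. Draw $m_0$ states from the Lewis distribution of $(\hat\lambda,D)$, computed within a factor 2, and keep their constraints $(x,u(x))$.

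For $t\ge1$, the measure $\rho_t$ has at most $Nn_+$ support points. A run therefore takes a number of arithmetic operations and model evaluations polynomial in $K,N,H,n_+$, and $m_0$. It inspects no costs other than those of the constraints kept.

**Theorem 6.1.** *Let $\mathcal N$ be a bounded convex set containing $\tilde r$, and put*

$$
U(x)=\sup_{r\in\mathcal N}(\Phi r-J^*)^+(x),\qquad\tau=\alpha^Hc^TP_u^HU.
$$

*Pool the constraints of $\lceil\log_2(1/\delta)\rceil$ independent runs with*

$$
N\ge C\,\frac{H^2\Gamma\ln(e\Gamma)}{\epsilon^2},\qquad m_0\ge C\,\frac K\epsilon\ln\frac{2K}\epsilon.
$$

*With probability at least $1-\delta$, every candidate $r\in\mathcal N$ satisfies*

$$
\|J^*-\Phi r\|_{1,c}\le(1+\epsilon)\mathcal E+(2+\epsilon)\Delta_u+17\tau.
$$

**Proof.** Adding constraints only removes candidates, so it suffices to show that one run succeeds with probability at least $1/2$. Fix $B>32(G+\tau)$ and put $\epsilon'=\epsilon/128$. Define

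$$
X_t=\rho_t^TW+\sum_{s<t}\nu_s^Tb,
$$

$$
\zeta_t=\sup_v|(\rho_t-\nu_t)^T\Phi v|+\sup_v|(\rho_t-\nu_t)^T(\Phi v-W)^+|,
$$

where both suprema are over $\|\Phi v\|_{1,\rho_t}\le B$. Each of the following four events has probability at least $7/8$.

(a) $X_t\le8G$ for all $t\le H$. Indeed, $W=b+\alpha P_uW$ gives $X_{t+1}-X_t=(\nu_t-\rho_t)^TW$. So $X_t$ is a nonnegative supermartingale starting at $G$, and the maximal inequality applies.

(b) $\rho_H^TU\le8\tau$. This follows from $\mathbb E\rho_H^T\le\alpha^Hc^TP_u^H$ and Markov's inequality.

(c) $\sum_{t<H}\zeta_t\le\epsilon'B$. Since $W\ge0$, Lemma 6.1 applies to both suprema, conditionally on $\rho_t$. The mean of the sum is at most $24H\eta B\le\epsilon'B/8$.

(d) Every $v$ that satisfies the kept constraints and $\|Dv\|_{1,\hat\lambda}\le B$ has $\hat\lambda^T(Dv-b)^+\le\epsilon'B$. This is Theorem 2.2, applied conditionally on $\hat\lambda$ with coherence at most $8K$.

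Suppose all four hold, and consider the seminorm

$$
\|v\|_*=\max_{0\le t\le H}\Big(\|\Phi v\|_{1,\rho_t}+\sum_{s<t}\|Dv\|_{1,\nu_s}\Big).
$$

Let $\tilde r+v\in\mathcal N$ be a candidate with $\|v\|_*\le B$, and define $Z$ and $f$ as in Lemma 3.1. That lemma gives $\rho_t^TZ\le\zeta_t+\nu_t^Tf+\rho_{t+1}^TZ$. Also $Z\le U$. Summing from $t$ to $H-1$ and using (b)–(d), we obtain

$$
\rho_t^TZ+\sum_{s<t}\nu_s^Tf\le2\epsilon'B+8\tau\qquad(0\le t\le H). \tag{15}
$$

Next, summing the identity $\rho_{s+1}^T\Phi v=\nu_s^T\Phi v-\nu_s^TDv$ gives

$$
\rho_t^T\Phi v+\sum_{s<t}\nu_s^TDv=c^T\Phi v+\sum_{s<t}(\nu_s-\rho_s)^T\Phi v\ge-\epsilon'B. \tag{16}
$$

Apply $|y|=2y^+-y$ to every term of $\|v\|_*$, with $(\Phi v)^+\le W+Z$ and $(Dv)^+\le b+f$. By (a), (15), and (16),

$$
\|v\|_*\le16G+2(2\epsilon'B+8\tau)+\epsilon'B<B.
$$

As in Theorem 3.1, convexity now shows that every candidate in $\mathcal N$ has $\|v\|_*<B$. Hence (15) at $t=0$ holds for all of them. Letting $B\downarrow32(G+\tau)$, we conclude that, with probability at least $1/2$, all such candidates satisfy

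$$
2c^TZ\le\epsilon(G+\tau)+16\tau\le\epsilon G+17\tau.
$$

Lemma 3.1 completes the proof. □

Since $\tau\le\alpha^H\|U\|_\infty$, any horizon $H\ge(1-\alpha)^{-1}\ln(17\|U\|_\infty/\epsilon_0)$ makes the last term at most $\epsilon_0$. A very crude bounding set is therefore enough, and the number of sampled constraints in the RLP does not depend on it.

It remains to exhibit $p_0$ for the queueing example. Coherence is unchanged by an invertible change of basis, so standardize the queue lengths to have mean 0 and variance 1 under $c$. Call the resulting feature vector $\tilde\phi$. Put $Q=1+\|\tilde\phi\|_2^2/K$ and $p_0=cQ/2$. This is a mixture of $n+1$ product distributions, so it is easy to sample.

The standardized coordinates are independent, with fourth moments bounded in terms of $\gamma$. For a unit vector $v$ and $Y=v^T\tilde\phi$, two applications of the Cauchy–Schwarz inequality give

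$$
1=(\mathbb E_cY^2)^2\le\mathbb E_c[Y^2/Q]\,\big(\mathbb E_cY^4\;\mathbb E_cQ^2\big)^{1/2}=O(1)\,\mathbb E_c[Y^2/Q].
$$

Thus $M=2\,\mathbb E_c[\tilde\phi\tilde\phi^T/Q]$ has an inverse of norm $O(1)$. The vectors $y_x=2\tilde\phi(x)/Q(x)$ have squared norm at most $K$. Hence $\Gamma(p_0;c,\Phi)=O(n)$, and the procedure applies to these networks with any given policy.

## 7. Closing remarks

With Lewis weights as the Lyapunov function, about $K/\epsilon$ sampled constraints reproduce the error of the ALP within a factor $1+\epsilon$, without a bounding set. Sampling under a suboptimal policy adds about twice its suboptimality, and that price is necessary in general. Three questions remain.

(i) For constant $\delta$, a factor $\ln(K/\epsilon)$ separates Theorems 3.1 and 4.1. The constants in the upper bounds also depend on the constant in (7) and have not been made explicit.

(ii) One run of the procedure in §6 simulates on the order of $H^3\Gamma\ln(e\Gamma)/\epsilon^2$ states, far more than it keeps. We do not know the least amount of simulation needed for relative error.

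(iii) Like (3), our bounds concern the approximation of $J^*$. They do not by themselves bound the cost of a policy that is greedy with respect to $\Phi\hat r$.
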